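\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\tA}{\widetilde{\bA}}\newcommand{\tB}{\widetilde{\bB}}
\newcommand{\bGa}{\bm{\Gamma}}\newcommand{\al}{\bm{\alpha}}\newcommand{\be}{\bm{\beta}}
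\newcommand{\tH}{\mathsf{H}}\newcommand{\tT}{\mathsf{T}}\newcommand{\tF}{\mathsf{F}}
\newcommand{\E}{\mathbb{E}}\newcommand{\C}{\mathbb{C}}\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title{The Optimal Diversity of Gaussian Mixing for Low-Degree Initialization of Phase Retrieval with Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In phase retrieval with dictionary learning, an $N\times I$ signal with an unknown sparse factorization passes through $K$ chains of spatial and temporal mixers, and the magnitudes of the summed outputs are recorded. The available algorithms are local, and their initialization has been posed as an open problem. In this paper, we determine how far initialization can be improved for independent Gaussian mixers, a random dictionary with polylogarithmically many atoms, random codes, and $N\le I\le N^2$. We consider estimators that are polynomials of polylogarithmic degree in the mixing coefficients and arbitrary functions of the magnitudes. Up to polylogarithmic factors, they need $N\max\{I/K,\min\{K,I\}\}$ measurements to estimate the signal. In the noiseless case, a spectral method in this class attains that number for every $K$. Additional chains therefore first help and then hurt, and the best diversity is $K\approx\sqrt I$. For $N=I$, it requires about $N^{3/2}$ measurements. At nearly the same diversity, about $N$ noiseless measurements determine the signal up to a global phase, and they suffice for efficient estimation once either the dictionary or the phases are revealed.
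\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} sensors record the magnitude of a linear measurement but not its phase. Reconstruction from such data is usually carried out by a nonconvex iteration, whose outcome depends on its starting point. For unstructured signals and Gaussian measurements, spectral methods supply a good starting point from a nearly minimal number of measurements~\cite{NJS,CLS}.

Prior information can reduce the number of measurements. When the signal is sparse in an unknown dictionary, the dictionary and the codes can be estimated jointly by DOLPHIn~\cite{TEM} or SC-PRIME~\cite{QP}. Liu, Tillmann, Yang, Eldar, and Pesavento~\cite{Liu} developed the parallel algorithms SCAphase and compact-SCAphase for this task. They write the measurement operator as $\cF(\bX)=\sum_{k=1}^K\bA_k\bX\bB_k$ and call $K$ its \emph{diversity}. In their experiments, time-variant mixing improves the accuracy, whereas temporal mixing increases the number of random restarts needed. They leave the design of a better initialization open.

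The closest guarantees concern low-rank phase retrieval. If every column is measured separately by its own Gaussian matrix, which is Case~3 of~\cite{Liu}, an incoherent, well-conditioned matrix of small rank can be recovered, up to column phases, from nearly $N+I$ measurements~\cite{VNE,NV}. Lee, Bahmani, Eldar, and Romberg~\cite{LBER} obtain a nearly optimal initialization for a rank-one matrix from independent rank-one measurements. For unstructured Gaussian measurements, they show how an estimate of the row space yields one of the column space. None of these results covers a sum of $K$ dense chains, in which different measurements share mixing coefficients.

On the other hand, limits of efficient estimation are commonly studied through low-degree polynomials~\cite{KWB,SW}. For Gaussian single-index and multi-index models, which include phase retrieval, such limits are derived in~\cite{DPLB,DLB} from conditional Hermite coefficients. Those bounds concern detection from independent samples with a hidden subspace of fixed dimension. Here the task is estimation, the measurements are dependent, and the hidden dimension grows with $K$.

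In this paper, we take all spatial and temporal mixers to be Gaussian. For a random signal with polylogarithmically many atoms and $N\le I\le N^2$, the main contributions are as follows, where measurement counts and the optimal diversity are understood up to polylogarithmic factors.
\begin{itemize}
\item Under any independent noise, every initializer of polylogarithmic degree needs
\begin{equation}\label{eq:Mstar}
M^\star(K)=\begin{cases}NI/K,&K\le\sqrt I,\\ NK,&\sqrt I\le K\le I,\\ NI,&K\ge I\end{cases}
\end{equation}
measurements. Hence, no diversity brings the count below $N\sqrt I$.
\item Without noise, a spectral initializer of degree $O(\log^2I)$ attains~\eqref{eq:Mstar} for every $K$.
\item A noiseless network with about $I$ measurements determines the signal up to a global phase. It also admits efficient estimation if the dictionary or the phases are given. The gap between $I$ and $N\sqrt I$ thus arises only when both are unknown.
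\end{itemize}
The rising branch $NK$ is the central point. It comes from a bound on how much the measurements can reveal about a polynomial that has unequal degrees in the spatial and temporal mixers.

Section~\ref{sec:model} specifies the model. The lower bounds are given in Section~\ref{sec:lower} and the matching initializer in Section~\ref{sec:upper}. Section~\ref{sec:gap} treats uniqueness and side information, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Notation and Problem Formulation}\label{sec:model}

\subsection{Notation}

The symbols $\bar{(\cdot)}$, $(\cdot)^\tT$, and $(\cdot)^\tH$ stand for conjugation, transposition, and both together. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\tF$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We write $\bz_i$ for a column and $\bz_{p:}^\tT$ for a row of $\bZ$. A complex array is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal{CN}(0,1)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

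\subsection{Problem Formulation}

Throughout, $1\le L\le P\le N\le I$ and $N\ge3$. The signal is generated as in the simulations of~\cite{Liu}. The dictionary $\bD\in\C^{N\times P}$ is standard Gaussian. The columns of $\bZ\in\C^{P\times I}$ are independent, each having a uniformly random support of size $L$ and standard Gaussian nonzero entries. We set
\[
\bX=\bD\bZ/\sqrt{NLI},\qquad \bx=\operatorname{vec}(\bX),\qquad\tau=\|\bX\|_\tF^2 .
\]
For any fixed supports, conditioning on $\bZ$ gives
\begin{equation}\label{eq:tau}
\E\tau=1,\qquad \E(\tau-1)^2\le3/N .
\end{equation}
The $M=M_1M_2$ measurements are
\begin{equation}\label{eq:model}
\bY=|\cF(\bX)|+\mathbf N,\qquad \cF(\bX)=\textstyle\sum_{k=1}^K\bA_k\bX\bB_k .
\end{equation}
The known mixers $\bA_k\in\C^{M_1\times N}$ and $\bB_k\in\C^{I\times M_2}$ are standard Gaussian. The noise $\mathbf N$ has an arbitrary law and may vanish. The dictionary, the codes, the mixers, and the noise are mutually independent.

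We group the mixing coefficients by output. Let $\ba_{m,k}^\tT$ be row $m$ of $\bA_k$ and $\bb_{n,k}$ column $n$ of $\bB_k$. Let $\tA_m\in\C^{K\times N}$ and $\tB_n\in\C^{K\times I}$ have the rows $\ba_{m,k}^\tT$ and $\bb_{n,k}^\tT$, respectively. Write a singular value decomposition as $\bX=\bU\bm\Sigma\bV^\tT=\sum_{p=1}^P\sigma_p\bu_p\bv_p^\tT$, where $\bU$ and $\bD$ have the same range. The entries of $\cF(\bX)$ are then
\begin{equation}\label{eq:omega}
\omega_{m,n}=\tr(\tA_m\bX\tB_n^\tT)=\textstyle\sum_p\sigma_p\,\al_{m,p}^\tT\be_{n,p},
\end{equation}
with $\al_{m,p}=\tA_m\bu_p$ and $\be_{n,p}=\tB_n\bv_p$ in $\C^K$.

\subsection{Class of Initializers}

To remove the trivial ambiguities, we use the targets
\[
\bT_X=\bx\bx^\tH/\|\bx\|^2\qquad\text{and}\qquad\bT_D=\bU\bU^\tH/\sqrt P .
\]
They represent the signal and the span of the dictionary, and both have unit Frobenius norm.

\begin{defi}
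An estimator is a Hermitian matrix $\bH$ that is a function of $\bY$ and the mixers, with $0<\E\|\bH\|_\tF^2<\infty$. It has degree at most $\Delta$ if its entries are polynomials of degree at most $\Delta$ in the real and imaginary parts of the mixers, with coefficients that are arbitrary measurable functions of $\bY$. Its correlation with a target $\bT$ is
\[
\Corr(\bH,\bT)=|\E\langle\bH,\bT\rangle|\big/(\E\|\bH\|_\tF^2)^{1/2}\in[0,1].
\]
\end{defi}

This is the criterion of~\cite{SW}, except that the processing of $\bY$ is unrestricted. The mean squared error of the best scalar multiple of $\bH$ is $1-\Corr^2$. The class contains the matrices of spectral methods, with any weighting or truncation computed from $\bY$. It also contains their powers, which approximate the projector onto the leading eigenvector. An initial point $\widehat\bx$ of degree $\Delta/2$ is covered through $\bH=\widehat\bx\widehat\bx^\tH$.

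\section{Lower Bounds for Initialization}\label{sec:lower}

\subsection{Estimators of Low Degree}

The dimensions of the network enter through
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Big\{\tfrac{\min\{M_1,M/K\}}{N},\ \tfrac{\min\{M_2,M/K\}}{I},\ \sqrt{\tfrac{M}{NI}}\Big\}.
\end{equation}

\begin{thm}\label{thm:low}
Let $\Delta\ge\log I$ be an integer. For all $K$, $M_1$, $M_2$, every estimator $\bH$ of degree at most $\Delta$, and $\bT\in\{\bT_X,\bT_D\}$,
\[
\Corr(\bH,\bT)^2\le C\big(P^2\Delta^7\Lambda+P\Delta^2/N\big).
\]
\end{thm}

\textit{Proof:} See Appendix~\ref{app:low}.

The first term of~\eqref{eq:Lambda} has a simple interpretation. The mean power of output $m$ is $\|\tA_m\bX\|_\tF^2$, which is one quadratic measurement of the column space. About $N$ such measurements are needed. Their informative fluctuation has relative size $K^{-1/2}$, so resolving it takes about $K$ temporal samples. The second term is the transposed mechanism, and the third corresponds to ignoring the factorization. For small $P$, Theorem~\ref{thm:low} shows that no low-degree estimator improves substantially on these three.

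In particular, $\Lambda\le\max\{M_1/N,M_2/I\}$. Whatever its diversity, a network that compresses strongly in both space and time defeats every low-degree initializer.

\subsection{Arbitrary Estimators}

A network with few chains faces a different obstruction, since part of the signal never reaches the output.

\begin{prop}\label{prop:info}
Every estimator, of any degree or none, satisfies
\[
\Corr(\bH,\bT_X)^2\le CP^2\Big(\min\Big\{\tfrac{KM_1}{N},\tfrac{KM_2}{I}\Big\}+\tfrac1{\sqrt N}\Big).
\]
\end{prop}

\textit{Proof:} See Appendix~\ref{app:info}.

\subsection{Required Number of Measurements}

\begin{thm}\label{thm:count}
Let $\Delta\ge\log I$ be an integer. For all $K$, $M_1$, $M_2$, every estimator of degree at most $\Delta$ satisfies
\[
\Corr(\bH,\bT_X)^2\le CP^2\Delta^7\Big(\sqrt{M/M^\star(K)}+N^{-1/2}\Big).
\]
\end{thm}

\textit{Proof:} We may assume $\rho=M/M^\star(K)\le1$. If $K\ge\sqrt I$, then $M/(KI)\le M/(KN)\le\rho$ and $M/(NI)\le\rho$. Thus $\Lambda\le\sqrt\rho$, and Theorem~\ref{thm:low} applies.

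If $K<\sqrt I$, then
\[
\rho=\frac{M_1}{N}\cdot\frac{KM_2}{I}=\frac{M_2}{I}\cdot\frac{KM_1}{N}.
\]
When $KM_1/N$ or $KM_2/I$ is at most $\sqrt\rho$, Proposition~\ref{prop:info} applies. Otherwise, both $M_1/N$ and $M_2/I$ are below $\sqrt\rho$, so again $\Lambda\le\sqrt\rho$. \hfill$\blacksquare$

\section{Proposed Initializer}\label{sec:upper}

In this section and the next, $\mathbf N=\mathbf 0$. For an accuracy $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0$, define
\begin{equation}\label{eq:w}
w=\big\lceil(\varepsilon^{-1}P\log I)^{C_0}\big\rceil,\qquad t=\lceil\log_2(NI)\rceil .
\end{equation}
We construct a matrix $\bH_0$ close to $\bT_X$ in spectral norm and take $\bH=\bH_0^t$. Its leading eigenvector is the initial point.

\subsection{Diversity at Most $wI$}

As in~\cite{VNE,LBER}, one singular subspace is estimated first and then used to reduce the dimension. Set
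\begin{equation}\label{eq:design}
R_1=w\Big(N+K+\Big\lceil\tfrac{NK}{\lceil I/K\rceil}\Big\rceil\Big),\qquad R_2=w\lceil I/K\rceil,
\end{equation}
and $R=R_1R_2$. Take $M_1=2R_1$ and $M_2=2R_2$. The two diagonal $R_1\times R_2$ blocks of $\bY$ involve disjoint mixing coefficients. From the first block, compute
\begin{equation}\label{eq:H1}
\bH_1=\frac1{RK}\sum_{m,n}(y_{m,n}^2-K)(\tA_m^\tH\tA_m-K\bI_N).
\end{equation}
From the second block, compute
\begin{multline}\label{eq:H2}
\bH_2=\frac1{RK^2}\sum_{m,n}(y_{m,n}^2-K)\sum_{k,l=1}^K(\bar\bb_{n,k}\bb_{n,l}^\tT-\delta_{kl}\bI_I)\\
\otimes(\bar\ba_{m,k}\ba_{m,l}^\tT-\delta_{kl}\bI_N).
\end{multline}
Centering the two Kronecker factors separately makes $\bH_2$ an unbiased estimate of $\bx\bx^\tH$ for every $K$. Its error is then suppressed by the approximate projector $\bG=(P\bH_1)^t$:
\begin{equation}\label{eq:H0}
\bH_0=(\bI_I\otimes\bG)\,\bH_2\,(\bI_I\otimes\bG).
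\end{equation}

\subsection{Diversity Above $wI$}

Here the usual spectral matrix~\cite{CLS} suffices. Take $M_1=wNI$ and $M_2=1$. With $\bff_m=K^{-1/2}\sum_k\bb_{1,k}\otimes\ba_{m,k}$, set
\begin{equation}\label{eq:H0big}
\bH_0=\frac1{M_1K}\sum_m y_{m,1}^2\,\bar\bff_m\bff_m^\tT-\bI_{NI}.
\end{equation}

\subsection{Performance Guarantee}

\begin{thm}\label{thm:up}
Let $w\le N\le I\le N^2$ and $\mathbf N=\mathbf 0$. For every $K\ge1$, the above construction uses $M\le Cw^3M^\star(K)$ measurements. The estimator $\bH=\bH_0^t$ has degree at most $4t(t+1)$, is computable in time polynomial in $I$ and $K$, and satisfies $\E\|\bH-\bT_X\|_\tF^2\le\varepsilon^2$. In particular, $\Corr(\bH,\bT_X)^2\ge1-\varepsilon^2$.
\end{thm}

\textit{Proof:} See Appendix~\ref{app:up}.

Theorems~\ref{thm:count} and~\ref{thm:up} agree up to powers of $P$, $\Delta$, and $\log I$. For $N=I$, $K=N^\kappa$, and polylogarithmic $P$ and $\Delta$, the exponent of $N$ in the required number of measurements is
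\[
\max\{2-\kappa,\ \min\{1+\kappa,2\}\}.
\]
Its minimum is $3/2$ and is attained only at $\kappa=1/2$.

\section{Uniqueness and Side Information}\label{sec:gap}

The following example shows that the rising branch of~\eqref{eq:Mstar} does not reflect a lack of information.

\begin{thm}\label{thm:gap}
Let $w\le N$, $\mathbf N=\mathbf 0$, and $M_1=M_2=K=\lceil w\sqrt I\rceil$, so that $M\le4w^2I$.
\begin{enumerate}
\item Almost surely, every $\bX'$ of rank at most $P$ with $|\cF(\bX')|=\bY$ is a unimodular multiple of $\bX$.
\item If $\bD$ is given, a matrix $\bH$ with $\E\|\bH-\bT_X\|_\tF^2\le\varepsilon^2$ can be computed in polynomial time.
\item If the phases of $\cF(\bX)$ are given, a matrix $\widehat\bX$ with $\E\|\widehat\bX-\bX\|_\tF\le\varepsilon$ can be computed in polynomial time.
\end{enumerate}
\end{thm}

\textit{Proof:} See Appendix~\ref{app:gap}.

This network has $\Lambda=K/N$. For $N=I$ and without side information, Theorem~\ref{thm:low} bounds the squared correlation by $CP^2\Delta^7w/\sqrt N$.

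\section{Conclusion}\label{sec:concl}

For Gaussian chains, a random signal with few atoms, and $N\le I\le N^2$, we determined the number of measurements needed for low-degree initialization as a function of the diversity, up to polylogarithmic factors. The optimum is attained with about $\sqrt I$ chains, $N$ spatial outputs, and $\sqrt I$ temporal samples.

The results have three restrictions. First, Theorem~\ref{thm:low} is unconditional within its class, but it is only evidence of hardness for general polynomial-time algorithms. It covers neither lattice methods, which solve some noiseless phase retrieval problems~\cite{SZB}, nor the SCAphase iteration itself. Second, the temporal mixers are Gaussian. Structured mixers can do better, as~\cite{NV} shows for recovery up to column phases. Third, the bounds lose powers of $P$ and are informative only when $P$ is at most a small power of $N$. They therefore do not apply to the oversampled experiments of~\cite{Liu}, where $P\ge N/2$. Determining the exact dependence on $P$ and $L$ remains open.

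\appendices

\section{Standard Inequalities}\label{app:facts}

\textbf{(F1)} Let $\Xi$ be a polynomial of degree at most $d$ in independent Gaussian variables. If it takes values in a Euclidean space, then $(\E\|\Xi\|^4)^{1/2}\le3^d\,\E\|\Xi\|^2$. If $d\le12$, then for any norm and $q\ge2$ we have $(\E\|\Xi\|^q)^{1/q}\le Cq^{d/2}\E\|\Xi\|$, and hence $\Pr(\|\Xi\|>s\,\E\|\Xi\|)\le Ce^{-cs^{1/6}}$. These are forms of hypercontractivity~\cite[Ch.~3]{PG}.

\textbf{(F2)} For $\nu\ge n$, the singular values of a $\nu\times n$ standard Gaussian matrix are within $C\sqrt n+s$ of $\sqrt\nu$ with probability at least $1-2e^{-cs^2}$~\cite{Ver}.

\textbf{(F3)} Consider a sum of independent positive semidefinite $P\times P$ matrices of norm at most $b$, with mean $\mu\bI$. Its smallest eigenvalue is below $\mu/2$ with probability at most $Pe^{-\mu/(8b)}$. For fixed $P\times P$ matrices $\bS_i$ and independent random signs, $\Pr(\|\sum\pm\bS_i\|\ge s)\le2Pe^{-s^2/(2v)}$, where $v=\max\{\|\sum\bS_i\bS_i^\tH\|,\|\sum\bS_i^\tH\bS_i\|\}$~\cite{Tropp}.

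\textbf{(F4)} For a standard Gaussian vector $\mathbf g$ and a fixed matrix $\bGa$, we have $|\mathbf g^\tH\bGa\mathbf g-\tr\bGa|\le C(\sqrt s\|\bGa\|_\tF+s\|\bGa\|)$ with probability at least $1-4e^{-s}$~\cite{RV}.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{Estimation With a Hidden Subspace}

For a real standard Gaussian vector $G$, define the symmetric Hermite tensors $h_k(G)$ by
\[
e^{\langle s,G\rangle-\|s\|^2/2}=\textstyle\sum_k\langle s^{\otimes k},h_k(G)\rangle/\sqrt{k!}.
\]
A polynomial has a unique expansion $\sum_k\langle f_k,h_k(G)\rangle$ with symmetric tensors $f_k$, and its second moment is $\sum_k\|f_k\|^2$.

Let $J$ be a random linear isometry into the space of $G$, independent of $G$. Then $g=J^\tT G$ is standard Gaussian and independent of $J$. Let $Y$ be a function of $g$ and of independent noise. With an independent copy $J'$ of $J$, define the following functions of $Y$:
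\begin{gather*}
\mu_r=\E[h_r(g)\mid Y],\qquad
\epsilon_r^2=\sup_J\E_{J'}|\langle J^{\otimes r}\mu_r,J'^{\otimes r}\mu_r\rangle|,\\
\gamma=\textstyle\sum_{r=1}^\Delta(2\Delta)^r\epsilon_r^2 .
\end{gather*}
The supremum is over the possible values of $J$. The tensors $\mu_r$ are those used for detection in~\cite{DPLB,DLB}. The next proof adapts the idea of~\cite{SW} to bound a second moment from below by Jensen's inequality and a triangular system.

\begin{lem}\label{lem:hidden}
Assume $\Delta\|\E JJ^\tT\|\le1/4$. Let $T=T(J)$ be a unit vector in a Euclidean space. Let $H$ take values in that space and be a polynomial of degree at most $\Delta$ in $G$, with coefficients depending on $Y$. Then
\[
(\E\langle H,T\rangle)^2\le\big(4\|\E T\|^2+16\,\E\gamma\big)\,\E\|H\|^2 .
\]
\end{lem}

\textit{Proof:} Put $\Pi=\bI-JJ^\tT$. We may write $G=Jg+\Pi W$ with an independent standard Gaussian vector $W$. Condition on $Y$. Then $J$, $g$, and $W$ remain independent, and only the law of $g$ changes.

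Expand $H=\sum_{k\le\Delta}\langle f_k,h_k(G)\rangle$ coordinatewise, and let $\|f\|^2=\sum_k\|f_k\|^2$. The generating function factorizes over the ranges of $J$ and $\Pi$, which gives
\begin{equation}\label{eq:split}
H=\sum_{l,r}\tbinom{l+r}{r}^{1/2}\big\langle f_{l+r},\,J^{\otimes r}h_r(g)\otimes\Pi^{\otimes l}h_l(W)\big\rangle .
\end{equation}
Only the terms with $l=0$ contribute to $\E[\langle H,T\rangle\mid Y]$. For $r\ge1$,
\[
\|\E_J[T\otimes J^{\otimes r}\mu_r]\|^2=\E_{J,J'}\big[\langle T,T'\rangle\langle J^{\otimes r}\mu_r,J'^{\otimes r}\mu_r\rangle\big]\le\epsilon_r^2,
\]
where $T'=T(J')$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:num}
\E[\langle H,T\rangle\mid Y]^2\le(\|\E T\|^2+\gamma)\|f\|^2 .
\end{equation}

Next, \eqref{eq:split} gives $\E[H\mid Y,W]=\sum_l\langle\widetilde f_l,h_l(W)\rangle$ with
\[
\widetilde f_l=\sum_{r\ge0}\tbinom{l+r}{r}^{1/2}\,\E_J\big[\Pi^{\otimes l}f_{l+r}[J^{\otimes r}\mu_r]\big],
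\]
where $f[v]$ denotes contraction of $r$ indices with $v$. The projector $\bI-\Pi^{\otimes l}$ is dominated by the sum of the $l$ projectors that apply $JJ^\tT$ to one index. Hence $\E\Pi^{\otimes l}\succeq\frac34\bI$, and the term $r=0$ has norm at least $\frac34\|f_l\|$.

For $r\ge1$, put $v_J=J^{\otimes r}\mu_r$. The matrix $\E_Jv_Jv_J^\tT$ has the same nonzero eigenvalues as the integral operator with kernel $\langle v_J,v_{J'}\rangle$. By the Schur test, they are at most $\epsilon_r^2$. Thus $\E_J\|f_{l+r}[v_J]\|\le\epsilon_r\|f_{l+r}\|$, and
\[
\tfrac34\|f_l\|\le\|\widetilde f_l\|+\textstyle\sum_{r=1}^\Delta\Delta^{r/2}\epsilon_r\|f_{l+r}\| .
\]
Since $\sum_{r=1}^\Delta\Delta^{r/2}\epsilon_r\le\sqrt\gamma$, taking the Euclidean norm over $l$ gives $\|\widetilde f\|\ge(\frac34-\sqrt\gamma)\|f\|$.

If $\gamma\le1/16$, Jensen's inequality now gives $\E[\|H\|^2\mid Y]\ge\|f\|^2/4$. With~\eqref{eq:num}, this implies
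\[
\E[\langle H,T\rangle\mid Y]^2\le(4\|\E T\|^2+16\gamma)\,\E[\|H\|^2\mid Y].
\]
If $\gamma>1/16$, the same inequality holds because $\|T\|=1$. The Cauchy--Schwarz inequality over $Y$ finishes the proof. \hfill$\blacksquare$

\subsection{Hermite Coefficients of the Mixing Network}

Fix $\sigma_1,\dots,\sigma_P$. Let the vectors $\al_{m,p}$ and $\be_{n,p}$ be independent and standard Gaussian, and let $\bY$ be given by~\eqref{eq:model} and~\eqref{eq:omega}. Let $g=(g_\alpha,g_\beta)$ list their real and imaginary parts, multiplied by $\sqrt2$. Denote by $\mathcal H_{i,j}$ the span of the Hermite monomials of degree $i$ in $g_\alpha$ and $j$ in $g_\beta$. The corresponding component $\mu_{i,j}$ of $\mu_{i+j}$ satisfies
\begin{equation}\label{eq:onb}
\|\mu_{i,j}\|^2=\textstyle\sum_e\E[e\mid\bY]^2
\end{equation}
for any orthonormal basis $\{e\}$ of $\mathcal H_{i,j}$. Put
\[
\theta_{a,b}=\begin{cases}\min\{1,M_1/K\}^{b-a},&b\ge a,\\ \min\{1,M_2/K\}^{a-b},&a\ge b.\end{cases}
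\]

\begin{lem}\label{lem:shrink}
Let $\Delta\ge\max\{2a+2b,\log I\}$. Every $e\in\mathcal H_{2a,2b}$ with $\E e^2=1$ satisfies $\E\big[\E[e\mid\bY]^2\big]\le(C\Delta^2)^{a+b}\theta_{a,b}$.
\end{lem}

\textit{Proof:} The left side is at most one, which settles $a=b$. By symmetry, assume $b>a$. The same trivial bound settles $K\le C_1\Delta M_1$ for any fixed $C_1$. We therefore assume $K>C_1\Delta M_1$ with $C_1$ large.

Let $\mathcal L$ be the real-linear map $(\be_{n,p})\mapsto(\al_{m,p}^\tT\be_{n,p})_{m,n,p}$, and let $\Pi_\alpha$ project onto the orthogonal complement of its kernel. Then $\bY$ depends on $g_\beta$ only through $\Pi_\alpha g_\beta$. Write $e=\langle S,h_{2b}(g_\beta)\rangle$, where the entries of the symmetric tensor $S$ have Hermite degree $2a$ in $g_\alpha$ and $\E\|S\|^2=1$. Since
\[
\E[h_{2b}(g_\beta)\mid g_\alpha,\Pi_\alpha g_\beta]=\Pi_\alpha^{\otimes2b}h_{2b}(g_\beta),
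\]
it suffices to bound $\E\|\Pi_\alpha^{\otimes2b}S\|^2$.

Let $\mathcal E$ be the event that, for every $p$, the matrix $[\al_{1,p},\dots,\al_{M_1,p}]$ has smallest singular value at least $\sqrt K/2$. By (F2) and $K>C_1\log I$, it fails with probability at most $e^{-cK}$. By (F1) and the inequality $e^{-x}\le(s/x)^s$, the complement of $\mathcal E$ contributes at most
\[
9^ae^{-cK/2}\le9^a(C\Delta/K)^{b-a}.
\]
On $\mathcal E$, we have $\Pi_\alpha\preceq(4/K)\mathcal L^\tT\mathcal L$. Its contribution is therefore at most $(4/K)^{2b}\,\E\|\mathcal L^{\otimes2b}S\|^2$.

We apply $\mathcal L$ to one index at a time. Suppose that the current tensor $S'$ has entries of Hermite degree $d$. Suppressing its other indices, the two outputs belonging to $(m,n,p)$ have the form $2^{-1/2}\sum_{k=1}^{2K}\xi_kS'_{n,p,k}$. Here the $\xi_k$ are the standardized real coordinates of $\al_{m,p}$, up to order and signs. Multiplication by $\xi_k$ equals $\partial_k^*+\partial_k$, where $\partial_k$ is the derivative and $\partial_k^*$ its Gaussian adjoint. These operators raise and lower the Hermite degree by one, respectively. For $\phi$ of Hermite degree $d'$,
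\[
\textstyle\sum_k\E(\partial_k\phi)^2\le d'\,\E\phi^2,\quad\sum_k\E(\partial_k^*\phi)^2\le(2K+d')\,\E\phi^2 .
\]
Taking adjoints gives the following two bounds on the squared $L^2$ norm.

\emph{Raising.} Summed over all outputs, the raising part multiplies it by at most $M_1(d+1)$.

\emph{Lowering.} For a given $m$, the lowering part multiplies it by at most $2K+d$. Moreover, this part annihilates all Hermite monomials that do not involve the index $m$, and a monomial involves at most $d$ such indices. Summed over $m$, the factor is at most $d(2K+d)$, independently of $M_1$.

At every step, $d+1\le\Delta\le K$. The two factors are thus at most $3K\Delta\cdot M_1/K$ and $3K\Delta$. There are $2^{2b}$ sequences of raising and lowering steps. The degree starts at $2a$ and cannot become negative, so every sequence with a nonzero result has at least $b-a$ raising steps. By the triangle inequality,
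\[
(4/K)^{2b}\,\E\|\mathcal L^{\otimes2b}S\|^2\le(48\Delta)^{2b}(M_1/K)^{b-a}.
\]
Adding the two contributions proves the claim. \hfill$\blacksquare$

\begin{lem}\label{lem:coeff}
Let $\Delta\ge\max\{i+j,\log I\}$. Then $\mu_{i,j}=0$ unless $(i,j)=(2a,2b)$ for integers $a,b$, in which case
\[
\E\|\mu_{2a,2b}\|^2\le(CP\Delta^3)^{a+b}M_1^aM_2^b\,\theta_{a,b}.
\]
\end{lem}

\textit{Proof:} The Gaussian law and all $|\omega_{m,n}|$ are invariant under
\[
\al_{m,p}\mapsto s_m\mathbf O_p\al_{m,p},\qquad\be_{n,p}\mapsto s'_n\bar{\mathbf O}_p\be_{n,p},
\]
where $|s_m|=|s'_n|=1$ and the $\mathbf O_p$ are unitary. Averaging over this group shows that $\E[e\mid\bY]=0$ if $e$ is orthogonal to the invariant elements of $\mathcal H_{i,j}$. By~\eqref{eq:onb} and Lemma~\ref{lem:shrink}, it remains to bound the dimension of the invariant subspace.

Taking leading terms identifies it with a space of invariant homogeneous polynomials. By the first fundamental theorem for the unitary group~\cite{Weyl}, the polynomials invariant under all $\mathbf O_p$ are generated by bilinear pairings. Each pairing joins a vector $\al_{m,p}$ or $\bar\be_{n,p}$ to a covector $\bar\al_{m',p}$ or $\be_{n',p}$ with the same $p$.

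A product of pairings is invariant under the phases only if each $m$, and each $n$, occurs equally often with and without conjugation. The other products average to zero. Hence $i=2a$ and $j=2b$. An invariant product is specified by a list of $a$ indices $m$, a list of $b$ indices $n$, a bijection between the resulting $a+b$ vectors and $a+b$ covectors, and a label $p$ for each pair. The dimension is therefore at most $M_1^aM_2^b(a+b)!\,P^{a+b}$. \hfill$\blacksquare$

\subsection{Completion of the Proof}

We may assume that $P\Delta^2/N$ and $P^2\Delta^7\Lambda$ are below a small constant, since the theorem is trivial otherwise.

We first bound $\ell=\max_i\|\bv_{i:}\|^2$, the largest squared row norm of $\bV$. With probability at least $1-1/I$, all columns satisfy $\|\bz_i\|^2\le CL\log I$. The matrices $\bz_i\bz_i^\tH$, set to zero above this level, have mean $\mu'\bI$ with $\mu'\ge L/(2P)$. By (F3) and $I\ge CP\log^2I$, we get $\bZ\bZ^\tH\succeq\frac{LI}{4P}\bI$ with probability at least $1-1/I$. Thus, outside an event of probability $2/I$,
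\begin{equation}\label{eq:lev}
\ell=\max_i\bz_i^\tH(\bZ\bZ^\tH)^{-1}\bz_i\le CP\Delta/I .
\end{equation}

The signal has the same law as $\mathbf Q\bX_0\bm\Phi$. Here $\bX_0$ is a copy of $\bX$, the matrix $\mathbf Q$ is Haar unitary, $\bm\Phi$ is diagonal with i.i.d.\ uniform phases, and the three are independent. Condition on $\bX_0=\bU_0\bm\Sigma\bV_0^\tT$ satisfying~\eqref{eq:lev}, and put $\bU=\mathbf Q\bU_0$ and $\bV=\bm\Phi\bV_0$.

We apply Lemma~\ref{lem:hidden} with $G$ listing the standardized real coordinates of the mixers and with $J^\tT:(\tA_m,\tB_n)\mapsto(\tA_m\bU,\tB_n\bV)$. By~\eqref{eq:omega}, $\bY$ is a function of $g$ and the noise. Both targets are functions of $J$. Furthermore, $\|\E JJ^\tT\|=\max\{P/N,\ell\}\le1/(4\Delta)$. Averaging over $\mathbf Q$ gives $\|\E\bT_D\|_\tF^2=P/N$ and $\|\E\bT_X\|_\tF^2\le1/N$.

The map $J^\tT J'$ is block diagonal. Its two blocks have norms $\|\bU^\tH\bU'\|$ and $\|\bV^\tH\bV'\|$. Given $J$, these norms are independent, with laws that do not depend on $J$. Hence
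\[
\epsilon_r^2\le\sum_{2a+2b=r}\E\|\bU^\tH\bU'\|^{2a}\;\E\|\bV^\tH\bV'\|^{2b}\;\|\mu_{2a,2b}\|^2 .
\]
On a fixed pair of unit vectors, the bilinear form of $\bU^\tH\bU'$ exceeds $s$ in modulus with probability at most $e^{-(N-1)s^2}$. A union bound over nets of size $e^{CP}$ gives
\[
\E\|\bU^\tH\bU'\|^{2a}\le(C(P+a)/N)^a\le(CP\Delta/N)^a.
\]
The matrix $\bV^\tH\bV'$ is a sum of the matrices $\bar\bv_{i:}\bv_{i:}^\tT$ multiplied by independent uniform phases. Inserting random signs does not change its law, and (F3) applies with $v\le\ell$. This gives
\[
\E\|\bV^\tH\bV'\|^{2b}\le\big(C\ell(b+\log2P)\big)^b\le(CP\Delta^2/I)^b.
\]
Combining these bounds with Lemma~\ref{lem:coeff}, we obtain
\[
\E\gamma\le\sum_{a+b\ge1}(CP^2\Delta^7)^{a+b}\Big(\frac{M_1}N\Big)^a\Big(\frac{M_2}I\Big)^b\theta_{a,b}.
\]
For $b\ge a$, the product of the last three factors is
\[
\Big(\frac M{NI}\Big)^a\Big(\frac{\min\{M_2,M/K\}}I\Big)^{b-a}\le\Lambda^{a+b},
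\]
and the case $a\ge b$ is symmetric. Summing the series gives $\E\gamma\le CP^2\Delta^7\Lambda$.

Lemma~\ref{lem:hidden} now gives the claimed bound conditionally on $\bX_0$. On the exceptional event of probability $2/I$, we use the trivial bound one. The Cauchy--Schwarz inequality over $\bX_0$ completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

Let $\mathcal G$ be a $\sigma$-field that determines $\bY$ and the mixers. Let $\bX'$ be a conditionally independent copy of $\bX$ given $\mathcal G$. By~\eqref{eq:tau}, $\Pr(\tau<1/2)\le12/N$. Hence
\begin{align*}
\Corr(\bH,\bT_X)^2&\le\E\|\E[\bT_X\mid\mathcal G]\|_\tF^2=\E\frac{|\langle\bX,\bX'\rangle|^2}{\|\bX\|_\tF^2\|\bX'\|_\tF^2}\\
&\le2\,\E|\langle\bX,\bX'\rangle|+24/N .
\end{align*}
Also, $\langle\bX,\bX'\rangle=(NLI)^{-1}\sum_{p,q}(\bd_p^\tH\bd'_q)(\bz_{p:}^\tH\bz'_{q:})$.

First, let $\mathcal G$ reveal the mixers, the noise, $\bZ$, and all $\bA_k\bD$. Then $\bd_p$ and $\bd'_p$ agree on a subspace of dimension at most $KM_1$ and are independent on its complement. Different atoms are independent. Thus $\E|\bd_p^\tH\bd'_q|\le KM_1\delta_{pq}+\sqrt N$. These variables are independent of $\bZ=\bZ'$, and $\E|\bz_{p:}^\tH\bz_{q:}|\le LI/P$. Therefore, $\E|\langle\bX,\bX'\rangle|\le KM_1/N+P/\sqrt N$.

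Second, let $\mathcal G$ reveal the mixers, the noise, $\bD$, the supports, and all $\bZ\bB_k$. Given the supports, the rows of $\bZ$ are independent Gaussian vectors. The same argument gives $\E|\bz_{p:}^\tH\bz'_{q:}|\le KM_2\delta_{pq}+\sqrt I$. Since $\E|\bd_p^\tH\bd_q|\le N$, we get $\E|\langle\bX,\bX'\rangle|\le PKM_2/I+P^2/\sqrt I$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\subsection{Two Concentration Tools}

\begin{lem}\label{lem:quad}
Let $\bW$ be a $\nu\times n$ standard Gaussian matrix, let $\bV$ be fixed with orthonormal columns, and put $\Pi=\bV\bV^\tH$. Suppose that $(\bGa,\bW\bV)$ is independent of $\bW(\bI-\Pi)$. Then $\bS=\bW^\tH\bGa\bW-\tr(\bGa)\bI$ satisfies
\begin{multline*}
\E\|\bS-\Pi\bS\Pi\|\le C\,\E\big[n\|\bGa\|+\sqrt n\,\|\bGa\|_\tF\\
+\sqrt n\,(\|\bGa\bW\bV\|_\tF+\|\bGa^\tH\bW\bV\|_\tF)\big].
\end{multline*}
\end{lem}

\textit{Proof:} Condition on $(\bGa,\bW\bV)$. The two off-diagonal blocks of $\bS$ have expected squared Frobenius norms at most $n\|\bGa\bW\bV\|_\tF^2$ and $n\|\bGa^\tH\bW\bV\|_\tF^2$. For the block on the complement of $\Pi$, apply (F4) on a net of the unit sphere of size $e^{Cn}$ and integrate the tail. \hfill$\blacksquare$

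The remaining block $\Pi\bS\Pi$ will be bounded entrywise. For a kernel $\phi(\tA,\tB)$, the two-sample Hoeffding decomposition bounds the variance of $R^{-1}\sum_{m,n}\phi(\tA_m,\tB_n)$ by
\begin{equation}\label{eq:var}
\frac{\E|\E[\phi\mid\tA]|^2}{R_1}+\frac{\E|\E[\phi\mid\tB]|^2}{R_2}+\frac{\E|\phi|^2}{R}.
\end{equation}

We call an event \emph{likely} if it fails with probability at most $I^C\exp(-cw^c)$, with constants independent of $C_0$. It is likely that
\begin{equation}\label{eq:typ}
|\tau-1|\le\frac{w^{1/4}}{\sqrt N},\qquad\|P\bX\bX^\tH-\bU\bU^\tH\|\le\frac{CP^2}{w^{1/4}} .
\end{equation}
The first bound follows from~\eqref{eq:tau} and (F1). For the second, Hoeffding's inequality puts the support size of every row of $\bZ$ within $w^{1/4}\sqrt I$ of $LI/P$. By (F1) and $w\le N$, it is then likely that all entries of $\bD^\tH\bD/N-\bI$ and $P\bZ\bZ^\tH/(LI)-\bI$ are at most $2Pw^{-1/4}$ in modulus. This bounds all $|P\sigma_p^2-1|$ as required.

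In the next two subsections, $K\le wI$, the matrix $\bX$ is fixed and satisfies~\eqref{eq:typ}, and expectations are over the mixers. Thus $\tau\le2$ and $\log R\le C\log I$. Moments of products are bounded by H\"older's inequality and (F1).

\subsection{First Stage}

Given $\tA_m$, the variables $\omega_{m,n}$ are i.i.d.\ $\mathcal{CN}(0,s_m)$, where $s_m=\|\tA_m\bX\|_\tF^2$ has mean $K\tau$ and variance at most $4K$. The Gaussian identity $\E[(\mathbf g^\tH\bS\mathbf g)(\mathbf g\mathbf g^\tH-\bI)]=\bS$ gives $\E\bH_1=\bX\bX^\tH$.

Put $r_m=\sum_n(|\omega_{m,n}|^2-K)$. Then
\[
\E r_m^2\le C\big(R_2^2K+R_2^2K^2\sqrt w/N+R_2K^2\big).
\]
Apply Lemma~\ref{lem:quad} to the stacked matrices $\tA_m$, with $\bU$ in place of $\bV$ and $\bGa=\bigoplus_mr_m\bI_K/(RK)$. By~\eqref{eq:design},
\[
N\,\E\|\bGa\|_\tF^2\le C\Big(\frac N{R_1}+\frac{K\sqrt w}{R_1}+\frac{NK}R\Big)\le\frac C{\sqrt w}.
\]
Similarly, $N\,\E\|\bGa\bW\bU\|_\tF^2\le CP/\sqrt w$. Since $r_m$ has degree four, (F1) gives $\E\max_m|r_m|\le C(\E r_m^2)^{1/2}\log^2I$. Together with $R_1\ge N$, this yields $N\,\E\|\bGa\|\le Cw^{-1/4}\log^2I$.

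The entry $\bu_p^\tH\bH_1\bu_q$ has the kernel
\[
\phi=(|\omega|^2-K)(\al_p^\tH\al_q-K\delta_{pq})/K .
\]
Its conditional means are $(s_m-K)(\al_p^\tH\al_q-K\delta_{pq})/K$ and $\sigma_p\sigma_q\be_p^\tT\bar\be_q/K$. The three numerators in~\eqref{eq:var} are therefore at most $C(1+K\sqrt w/N)$, $C$, and $CK$. The variance is at most $C/\sqrt w$, and altogether
\begin{equation}\label{eq:stage1}
\E\|\bH_1-\bX\bX^\tH\|\le CPw^{-1/4}\log^2I .
\end{equation}

\subsection{Second Stage}

This step uses only $R_1\ge\max\{K,w\}$, $R_2\ge w$, $KR_2\ge wI$, and $\log R\le C\log I$. Fix unit vectors $\bu,\bu'\in\C^N$. The matrix $(\bI\otimes\bu)^\tH\bH_2(\bI\otimes\bu')$ has the form in Lemma~\ref{lem:quad}, where $\bW$ stacks the $\tB_n$ and $\bGa=\bigoplus_n\bGa_n/(RK^2)$, with
\[
\bGa_n=\sum_m(|\omega_{m,n}|^2-K)\big(\overline{\tA_m\bu}\,(\tA_m\bu')^\tT-\bu^\tH\bu'\,\bI_K\big).
\]
Put $\bm\xi=\bX^\tT\bar\bu=(\bI\otimes\bu)^\tH\bx$, and define $\bm\xi'$ likewise. Both lie in the range of $\bV$. Wick's formula gives $\E[\bGa_n\mid\tB_n]=R_1\tB_n\bm\xi\bm\xi'^\tH\tB_n^\tH$. Each of the $K^2$ pairs $(k,l)$ in~\eqref{eq:H2} then contributes equally, and the mean of the matrix is $\bm\xi\bm\xi'^\tH$.

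The matrices $[\tA_m\bu]_m$ and $[\tA_m\bu']_m$ are standard Gaussian of size $K\times R_1$, and
\[
\|\bGa_n\|\le\max_m\big||\omega_{m,n}|^2-K\big|\,\big(\|[\tA_m\bu]_m\|\,\|[\tA_m\bu']_m\|+R_1\big).
\]
By (F1) and (F2), $(\E\|\bGa\|^2)^{1/2}\le C\log^2I/(KR_2)$. We also have $\|\bGa\|_\tF\le\sqrt{KR_2}\,\|\bGa\|$ and $\E\|\bW\bV\|_\tF^2=PKR_2$. The bound of Lemma~\ref{lem:quad} is therefore at most $C\sqrt{P/w}\,\log^2I$.

An entry of the block on the range of $\bV$ has a kernel equal to $(|\omega|^2-K)/K^2$ times a sum of $K^2$ orthonormal terms. Thus $\E|\phi|^2\le C$, and~\eqref{eq:var} is at most $C/w$. We conclude that
\begin{equation}\label{eq:stage2}
\E\|(\bI\otimes\bu)^\tH(\bH_2-\bx\bx^\tH)(\bI\otimes\bu')\|\le CPw^{-1/2}\log^2I .
\end{equation}

\subsection{Accuracy of $\bH_0$}

Put $\delta=w^{-1/8}$, and first let $K\le wI$. By~\eqref{eq:typ}, \eqref{eq:stage1}, and (F1), it is likely that $\|P\bH_1-\bU\bU^\tH\|\le\delta$. Then $\|\bG-\bU\bU^\tH\|\le2t\delta$, and the absolute eigenvalues of $\bG$ sum to at most $P(1+\delta)^t+N\delta^t\le4P$.

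Given $\bX$, the matrix $\bG$ is independent of $\bH_2$. By (F1), it is likely that the norm in~\eqref{eq:stage2} is at most $\delta$ for all $N^2$ pairs of vectors from an eigenbasis of $\bG$. Expanding $\bG$ in that basis gives
\[
\|(\bI\otimes\bG)(\bH_2-\bx\bx^\tH)(\bI\otimes\bG)\|\le16P^2\delta .
\]
Moreover, $\|(\bI\otimes\bG)\bx-\bx\|\le2t\delta\|\bx\|$ and $|\tau-1|\le\delta$. It is therefore likely that
\begin{equation}\label{eq:close}
\|\bH_0-\bT_X\|\le\delta':=C(P^2+t)\delta .
\end{equation}

Now let $K>wI$. Given $\tB_1$, we have $\bff_m^\tT=\mathbf g_m^\tT\bS_0^{1/2}$ with independent standard Gaussian $\mathbf g_m$ and $\bS_0=(\tB_1^\tH\tB_1/K)\otimes\bI_N$. By (F2), it is likely that $\|\bS_0-\bI\|\le Cw^{-1/2}$. Put $\bm\xi=\bS_0^{1/2}\bx$, so that $y_{m,1}^2/K=|\mathbf g_m^\tT\bm\xi|^2$.

Apply Lemma~\ref{lem:quad} with $\bV=\bm\xi/\|\bm\xi\|$ and $\bGa=\operatorname{diag}(|\mathbf g_m^\tT\bm\xi|^2)/M_1$. The trace of $\bGa$ and the remaining $1\times1$ block are averages of i.i.d.\ scalars. Hence $M_1^{-1}\sum_m|\mathbf g_m^\tT\bm\xi|^2\bar{\mathbf g}_m\mathbf g_m^\tT$ differs from $\bm\xi\bm\xi^\tH+\|\bm\xi\|^2\bI$ by at most $C\|\bm\xi\|^2w^{-1/2}\log I$ in expected norm. By (F1) and~\eqref{eq:typ}, the bound~\eqref{eq:close} is likely for~\eqref{eq:H0big} as well.

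\subsection{Error, Degree, and Number of Measurements}

Under~\eqref{eq:close}, $\|\bH_0^t-\bT_X\|\le2t\delta'$. All eigenvalues of $\bH_0$ except one are at most $\delta'$ in modulus, and they contribute at most $\sqrt{NI}\,\delta'^t\le2\delta'$ to $\bH_0^t$ in Frobenius norm. The rest of $\bH_0^t-\bT_X$ has rank at most two. Thus $\|\bH-\bT_X\|_\tF\le Ct\delta'\le\varepsilon/2$ for large $C_0$.

It remains to bound the contribution of the unlikely event. Given the supports, the matrices~\eqref{eq:H1}, \eqref{eq:H2}, and~\eqref{eq:H0big} are polynomials of degree at most $12$ in the Gaussian entries of $\bD$, $\bZ$, and the mixers. Their expected norms are at most $I^C$. By (F1) and H\"older's inequality, $\E\|\bH\|_\tF^4\le e^{Ct^3}$. The unlikely event therefore contributes at most $\exp(Ct^3-cw^c)\le\varepsilon^2/2$ to the mean squared error when $C_0$ is large.

With $\bY$ absorbed in the coefficients, $\bH_1$ has degree two, while~\eqref{eq:H2} and~\eqref{eq:H0big} have degree four. Hence $\bH$ has degree at most $t(4t+4)$.

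Finally, $I\le N\sqrt I\le NI/K+NK$. For $K\le wI$, \eqref{eq:design} thus gives $M\le Cw^2(NI/K+NK)\le Cw^3M^\star(K)$. For $K>wI$, we have $M=wM^\star(K)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\textit{Part 1.} We count dimensions, following the method of~\cite{BCE}. Use only the leading $M_0\times M_0$ block of $\bY$, where $M_0=\lfloor K/3\rfloor$, so that $M_0^2>2P(N+I)$. Fix $\bX\ne\mathbf 0$. Almost surely $\cF(\bX)\ne\mathbf 0$, so a multiple of $\bX$ with the same magnitudes is a unimodular multiple.

Fix $\bX'$ that is not a multiple of $\bX$. We claim that the networks on which $\bX$ and $\bX'$ give the same block form a set of real codimension at least $M_0^2$. Consider the list $\tA_1\bX,\tA_1\bX',\tA_2\bX,\tA_2\bX',\dots$, and call $m\le M_0$ \emph{good} if $\tA_m\bX'$ is outside the span of its predecessors.

Given the earlier $\tA_{m'}$, the index $m$ fails to be good only if, for some $\lambda\in\C$, the matrix $\tA_m(\bX'-\lambda\bX)$ lies in a fixed space of dimension at most $2M_0-2$. For every $\lambda$, the map $\tA\mapsto\tA(\bX'-\lambda\bX)$ has rank at least $K$. The failure thus has complex codimension at least $K-(2M_0-2)-1\ge M_0$. Hence $s$ prescribed failures impose real codimension at least $sM_0$ on the spatial mixers.

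Now fix spatial mixers with $M_0-s$ good indices. By~\eqref{eq:omega}, the members of the list are linear functionals of $\tB_n$. Select coordinates greedily from the list. Each good index supplies a new coordinate whose modulus is prescribed by the earlier coordinates. This imposes real codimension at least $M_0-s$ on each of the $M_0$ matrices $\tB_n$. The total is at least $sM_0+(M_0-s)M_0=M_0^2$, as claimed.

All these sets are semialgebraic, and the matrices of rank at most $P$ form a set of real dimension at most $2P(N+I)<M_0^2$. The networks that admit some such $\bX'$ therefore form a null set.

\textit{Part 2.} Compute $\bG=\bU\bU^\tH$ from $\bD$, form~\eqref{eq:H2} from all of $\bY$, and use~\eqref{eq:H0}. The values $R_1=R_2=K$ satisfy the conditions for~\eqref{eq:stage2}. The rest of Appendix~\ref{app:up} applies unchanged.

\textit{Part 3.} Let $\bm\Omega=\cF(\bX)$, and let $\tA$ and $\tB$ stack the $\tA_m$ and the $\tB_n$. Given $\bX$, the back-projection
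\[
\bS=K^{-3}\,\tA^\tH(\bm\Omega\otimes\bI_K)\,\overline{\tB}
\]
has mean $\bX$. Split it into four blocks with the projectors $\bU\bU^\tH$ on the left and $\bar\bV\bV^\tT$ on the right. By~\eqref{eq:omega} and (F2), $(\E\|\bm\Omega\|^2)^{1/2}\le C\sqrt{P\tau}\,K$.

The $P\times P$ block has the kernels $\omega\,\al_p^\tH\bar\be_q/K$, with second moments at most $C\tau$. By~\eqref{eq:var}, its expected error is at most $CP\sqrt{\tau/K}$.

For the other blocks, condition on all $\al_{m,p}$ and $\be_{n,p}$ and argue as in Lemma~\ref{lem:quad}. The two mixed blocks have expected Frobenius norm at most $K^{-3}\sqrt I\,\|\bm\Omega\|$ times $\|\tA\bU\|_\tF$ or $\|\tB\bV\|_\tF$, and the latter two have second moment $PK^2$. The bilinear forms of the last block are centered Gaussian quadratic forms, and $\|\bm\Omega\otimes\bI_K\|_\tF\le K\|\bm\Omega\|$. By (F4) on a pair of nets, its expected norm is at most $CK^{-3}(K\sqrt I+I)\|\bm\Omega\|$.

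Since $K\ge w\sqrt I$, averaging gives $\E\|\bS-\bX\|\le CP/\sqrt w$. The best rank-$P$ approximation $\widehat\bX$ of $\bS$ satisfies $\|\widehat\bX-\bX\|_\tF\le2\sqrt{2P}\,\|\bS-\bX\|$, which proves the claim. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{NJS} P. Netrapalli, P. Jain, and S. Sanghavi, ``Phase retrieval using alternating minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{CLS} E. J. Cand\`es, X. Li, and M. Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{TEM} A. M. Tillmann, Y. C. Eldar, and J. Mairal, ``DOLPHIn---Dictionary learning for phase retrieval,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.

\bibitem{QP} T. Qiu and D. P. Palomar, ``Undersampled sparse phase retrieval via majorization--minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

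\bibitem{Liu} T. Liu, A. M. Tillmann, Y. Yang, Y. C. Eldar, and M. Pesavento, ``Extended successive convex approximation for phase retrieval with dictionary learning,'' \emph{IEEE Trans. Signal Process.}, doi:10.1109/TSP.2022.3233253; arXiv:2109.05646.

\bibitem{VNE} N. Vaswani, S. Nayer, and Y. C. Eldar, ``Low-rank phase retrieval,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

\bibitem{NV} S. Nayer and N. Vaswani, ``Sample-efficient low rank phase retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2006.06198.

\bibitem{LBER} K. Lee, S. Bahmani, Y. C. Eldar, and J. Romberg, ``Phase retrieval of low-rank matrices by anchored regression,'' \emph{Inf. Inference}, vol.~10, 2021; arXiv:1910.11477.

\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636.

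\bibitem{SW} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' in \emph{Proc. Conf. Learning Theory}, 2024.

\bibitem{DLB} A. Damian, J. D. Lee, and J. Bruna, ``The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models,'' arXiv:2506.05500.

\bibitem{SZB} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2021.

\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{Ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.

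\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{RV} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.

\bibitem{Weyl} H. Weyl, \emph{The Classical Groups: Their Invariants and Representations}. Princeton Univ. Press, 1939.

\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.

\end{thebibliography}

\end{document}
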